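# The Dynamic and Stochastic Knapsack Problem with Deadlines Is Computationally Universal

Claude

*Autonomous unpublished manuscript*

## Abstract

Objects with independent, identically distributed weight-reward pairs are offered to a knapsack, one at a time, until a deadline. It is known that the optimal policy can become stricter when capacity is added or the deadline draws nearer, and that a concavity condition on the weights prevents this. It is shown here that, without such a condition, the optimal policy for a distribution with finitely many object types can simulate any Turing machine. For one fixed distribution, the decisions on one type, tabulated by time and capacity, contain every finite zero-one matrix as a submatrix. For another fixed distribution, finding the optimal decision from a time and a capacity written in binary is EXPTIME-complete, so no polynomial-time algorithm exists. When the distribution is part of the input and time is written in unary, the problem is PSPACE-complete. It is also undecidable whether the rule for a given type is monotone on a given arithmetic progression of capacities, over horizons at least as large as the capacity. All results concern exactly optimal decisions.

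**Keywords:** dynamic programming, stochastic knapsack, monotone policies, computational complexity

## 1 Introduction

The deterministic knapsack problem is hard only in a mild sense. Its decision version belongs to NP. For a fixed list of object types in unlimited supply, its value is eventually the sum of a linear and a periodic function of the capacity (Gilmore and Gomory 1966).

Papastavrou, Rajagopalan and Kleywegt (1996) studied the version in which objects arrive at random and must be accepted or rejected at once. They found that an object can be accepted at one capacity and rejected at a larger one, or accepted in one period and rejected in the next. They attributed this to the combinatorial interaction of the weights. They also proved that it cannot happen when the conditional distribution function of the weight, given the reward, is concave. Their work raises three questions about general distributions:

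a. Does some weaker structure survive, such as a bound on the number of times a decision is reversed?

b. Can the optimal decision be found much faster than by tabulating the dynamic program?

c. Is there a test that tells when a decision rule is monotone?

In this paper negative answers are given, in the following precise forms.

1. *Every finite pattern occurs.* For one fixed distribution with finitely many types, the time-by-capacity table of decisions on one type contains every finite zero-one matrix as a submatrix (Corollary 1).

2. *Exact solution is provably intractable.* For one fixed distribution, the optimal decision is EXPTIME-complete when time and capacity are written in binary (Corollary 2). When the distribution is part of the input and time is written in unary, it is PSPACE-complete (Theorem 1).

3. *Monotonicity on a region cannot be tested.* Given a type and an arithmetic progression of capacities, consider the states in which the number of remaining periods is at least the capacity. It is undecidable whether the rule is monotone on these states, whether in time or in capacity (Theorem 4).

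Structural properties of the model and its variants were also studied by Lee and Hersh (1993), Kleywegt and Papastavrou (2001) and Brumelle and Walczak (2003). Much later work concerns simple policies that are nearly optimal (Lueker 1998; Lin et al. 2008; Arlotto and Xie 2020; Vera and Banerjee 2021; Arlotto et al. 2026).

Hardness results are known for other allocation models. Dean et al. (2004, 2005) proved PSPACE-hardness for variants in which a list of different objects is given and sizes are revealed after insertion. Online matching, which involves many resources, was treated by Papadimitriou et al. (2021) and Teng and Yang (2026). The author knows of no earlier completeness result for one resource with identically distributed objects that are observed on arrival.

The closest work lies outside the knapsack literature. Balaji et al. (2019) proved that general finite-horizon Markov decision processes are EXPTIME-complete when the horizon is written in binary. They represent arithmetic circuits by value iteration and use offsets to simulate subtraction. Larsson and Wästlund (2013) proved undecidability results for subtraction games in several dimensions, encoding a change of control state as a difference of two markers. Gurvich and Vyalyi (2020) obtained a fixed subtraction game that requires exponential time, by running a machine on all inputs and applying the time hierarchy theorem. Versions of these ideas are used below, together with the stack encoding of Siegelmann and Sontag (1995).

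Those constructions can make a move unavailable in the wrong control state. A knapsack offers no such device. The same objects arrive at every capacity, and objects that fit in one order fit in every order. An object intended for a later step of a computation can therefore be taken early without lowering the attainable reward.

The main new idea is to enforce the order of the steps through the risk of missing the deadline. With $n$ periods left, the expected shortfall at the intended capacities decays at the exponential rate $(1-3q)^n$, for a constant $q$. At all other positive capacities it decays no faster than $(1-2q)^n$. Far from the deadline, the optimal policy therefore avoids those other capacities, and the normalized shortfalls obey the equations of a circuit.

Two limitations should be kept in mind. The distributions are specially constructed and have large weights. Also, the decisions that carry the computation have exponentially small stakes, so the results do not conflict with the good performance of simple policies.

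Section 2 describes the model, and Section 3 develops the general tools. Short horizons are treated first, in Section 4, because that construction is the simpler one. Section 5 shows how a fixed distribution runs a program, and Section 6 draws the consequences for the decision rules. Section 7 concludes. All proofs are in the Appendix.

## 2 Model Description

One object arrives in each period. The weight-reward pairs $(W,R)$ of different objects are independent and identically distributed, and each pair is seen on arrival. A *finite distribution* has finitely many *types* $(w,r)$, with positive integer weights, positive rational rewards and rational probabilities.

Let $V_n(c)$ be the optimal expected reward with $n$ periods and integer capacity $c$ remaining. Put $V_n(c)=-\infty$ for $c<0$. For $c\ge0$,

$$V_0(c)=0,\qquad V_{n+1}(c)=E\max\{V_n(c),\;R+V_n(c-W)\}.\tag{1}$$

A type $(w,r)$ is *accepted at* $(n,c)$ if

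$$r+V_n(c-w)\ge V_n(c).\tag{2}$$

This is the optimal rule of Papastavrou et al. (1996, Theorem 1) when $n$ periods follow the current one. For a designated type, write $d(n,c)=1$ if it is accepted and $d(n,c)=0$ otherwise. None of the decisions asserted in the theorems below is a tie.

Throughout, $s^+=\max\{s,0\}$, logarithms have base 2, and $[\,\cdot\,]$ around a statement denotes its indicator.

## 3 General Results

### 3.1 Embedding a Graph in the Capacities

A *diagram* has labels $1,\dots,N$, each of which is *single* or *repeated*. Label $i$ has a rational *exit rate* $f_i\in[0,3]$. There is a nonempty set of *arcs* $(i,j)$ with $i\ne j$, and each arc has one *lag* $\delta\in\{0,1\}$. It is required that:

- every arc $(i,j)$ of lag 0 has $j<i$;
- every arc leaving a single label has lag 0 and ends at a single label;
- label 1 is single and $f_1=3$.

The *nodes* are the pairs $(i,k)$, with *level* $k=0$ if $i$ is single and $k=0,1,2,\dots$ if $i$ is repeated. An arc $(i,j)$ of lag $\delta$ gives an *edge* from $(i,k)$ to $(j,k-\delta)$ whenever both are nodes. Let $\Gamma(x)$ be the set of successors of node $x$. The exit rate $f_x$ of $x=(i,k)$ is $f_i$ if $k=0$, and is 0 otherwise.

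Put $M=4^{N+1}$, and identify node $(i,k)$ with the odd capacity $1+4^i+kM$. The node $(1,0)$ is denoted by $z$. The distribution of the diagram has the following types.

| Type | Weight | Reward | Probability |
|---|---|---|---|
| Arc $(i,j)$ of lag $\delta$ | $4^i-4^j+\delta M$ | the weight | $q$ |
| Exit from $i$, if $f_i>0$ | $1+4^i$ | the weight minus $\frac12$ | $f_iq$ |

Here $q\le1/4$ is the normalizing constant. Put $\rho=1-3q$, $\lambda=q/\rho\le1$ and $\alpha=9/2$. The *shortfall* and the *normalized shortfall* are

$$D_n(c)=c-\tfrac12[c\text{ odd}]-V_n(c),\qquad U_n(c)=\rho^{-n}D_n(c).$$

For a function $Y$ on the nodes, define

$$\Phi_x(Y)=Y(x)+\lambda\Big((3-f_x)Y(x)-\sum_{y\in\Gamma(x)}\big(Y(x)-Y(y)\big)^+\Big).\tag{3}$$

This map is positively homogeneous. It is non-decreasing in every coordinate, because $q(f_x+|\Gamma(x)|)\le1$.

**Lemma 1** *For every diagram and every $n\ge0$:*

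(i) *$U_n(c)\ge\frac12$ for all $c\ge1$.*

(ii) *$U_n(c)\ge\frac12(1+\lambda)^n$ if $c\ge1$ is not a node.*

(iii) *At a node $x$, $U_{n+1}(x)\le\Phi_x(U_n)$, with equality if $U_n(x)\le\frac12(1+\lambda)^n$.*

(iv) *$U_n(z)=\alpha$.*

Part (ii) is what enforces the order of the steps. Near the deadline it has no force, and the values there are not controlled. The next lemma shows that their influence dies out.

**Lemma 2** *Consider a finite acyclic graph with non-decreasing maps $\Phi_x$ of the form (3). Let $h(x)$ be the length of the longest path from $x$. Let $U_n$ and $X_n$, $m\le n\le m'$, be positive functions on the graph. Suppose that each $x$ either has $U_n(x)=X_n(x)$ for all these $n$, or satisfies the following for $m\le n<m'$:*

(a) *$U_{n+1}(x)=\Phi_x(U_n)$ and $X_{n+1}(x)=\Phi_x(X_n)$.*

(b) *For some $\Gamma_0\subseteq\Gamma(x)$, $X_n(x)\ge2X_n(y)$ for all $y\in\Gamma_0$, and $\sum_{y\in\Gamma_0}X_n(y)\ge X_{n+1}(x)/4$.*

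*If $1/H\le U_m/X_m\le H$ everywhere, then for $m\le n\le m'$,*

$$|U_n(x)-X_n(x)|\le H\,2^{h(x)}(1-\lambda/8)^{n-m}X_n(x).$$

### 3.2 Circuits

Let $\psi(s)=\min\{s,s/2\}$. A *circuit* consists of *wires* arranged in layers $0,1,2,\dots$. A wire $g$ in a positive layer has four inputs $g_1,\dots,g_4$ in the preceding layer, not necessarily distinct, and signs $\varepsilon_1,\dots,\varepsilon_4$. Its value is $\sum_j\varepsilon_jg_j$ if it is *linear*, and $\psi(\sum_j\varepsilon_jg_j)$ if it is *rectified*.

An *expression* is a function built from its arguments and the constants 0 and 1 by addition, subtraction, halving and taking positive parts. A circuit with wires of values 0 and 1 can copy values between layers. It can also evaluate any expression, since

$$s^+=2s-2\psi(s),\qquad s/2=\psi(s)-\psi(-s)-s.$$

Each wire $g$ is represented by eight nodes $(g,\pm,i)$, $i=1,\dots,4$. In a positive layer these have exit rate 0, and $(g,\pm,i)$ has *main edges* to the four distinct nodes $(g_j,\pm\varepsilon_j,j)$, $j=1,\dots,4$. If $g$ is rectified, there is also a *cross edge* from $(g,+,i)$ to $(g,-,i)$. Labels are ordered by layer, with minus nodes before plus nodes. By (3), a node with four main edges satisfies

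$$\Phi_x(Y)\le(1-\lambda)Y(x)+\lambda\sum_{y\text{ main successor of }x}Y(y).\tag{4}$$

**Lemma 3** *Let $x$ be a node with four main edges and exit rate 0. Suppose that $X_n$ is affine in $n$ at its main successors, and let $S_n(x)$ be the sum of these four values. Put $\tau=1/\lambda$.*

(i) *If $x$ has no cross edge, define $X_n(x)=S_{n-\tau}(x)$.*

(ii) *If $x$ has a cross edge to $x'$, with $X_n(x')$ defined by (i), put $\Delta_n=S_n(x)-S_n(x')$ and define $X_n(x)=X_n(x')+e_n$. Here either $e_n=\frac12\Delta_{n-\tau/2}$ (the upper branch) or $e_n=\Delta_{n-\tau}$ (the lower branch).*

*Then $X_{n+1}(x)=\Phi_x(X_n)$, provided that $X_n(x)\ge X_n(y)$ for each main successor $y$ and, in case (ii), that $e_n\ge0$ on the upper branch or $e_n\le0$ on the lower branch.*

Wire $g$ is said to *carry* the value $\big(X_n(g,+,i)-X_n(g,-,i)\big)/\alpha$, which will not depend on $i$. If $\Delta$ is constant and the branch is chosen by its sign, then $e=\psi(\Delta)$. Wires whose inputs carry constants thus follow the rules of the circuit exactly.

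## 4 Short Horizons

In this section the horizon is at most the length of the input.

**Theorem 1** *The following problem is PSPACE-complete. Given a finite distribution, one of its types and a capacity $c$, all in binary, and given $n$ in unary, decide whether the type is accepted at $(n,c)$.*

Thus, unless NP equals PSPACE, the problem is harder than the deterministic knapsack problem even for short horizons. No dependence between arrivals, and no variation of their distribution over time, is needed.

## 5 A Fixed Distribution

In this section the distribution is fixed, and only time and capacity vary.

A *program* has a finite vector $y$ of real registers, with initial values in $\{0,1\}$, and an update map $F(y,b)$ whose coordinates are expressions. One register is the *threshold* and another is the *answer*. Their values after $k$ steps are denoted by $t_k$ and $a_k$. The *run with reading* $\theta$ is

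$$y^{k+1}=F(y^k,b_k),\qquad b_k=[\theta\ge t_k],\qquad k=0,1,2,\dots$$

**Theorem 2** *From any program one can compute a finite distribution, a designated type, positive integers $c_0,M,\kappa$, and a rational $\lambda\in(0,1]$ with the following property. Let $k\ge0$ and $n\ge2$, and consider the run with reading $\lambda n$. If $a_k\in\{0,1\}$ and*

$$|\lambda n-t|\ge\kappa(k+\log n)\qquad\text{for all }t\in\{0,t_0,\dots,t_k\},\tag{5}$$

*then*

$$d(n,\;c_0+kM)=a_k.$$

*In this distribution each reward equals either the weight or the weight minus $\frac12$.*

Each additional $M$ units of capacity advance the program by one step. The program can also ask whether the time to the deadline exceeds a number that it has computed. Condition (5) says that the deadline is far away and that none of these comparisons is close.

The rewards are almost proportional to the weights. For exactly proportional rewards and a concave distribution function, it is optimal to accept everything that fits (Papastavrou et al. 1996, Theorem 5).

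## 6 Behavior of the Optimal Decision Rules

Programs can simulate Turing machines. As a result, the table of optimal decisions can be prescribed on a large grid.

**Theorem 3** *Let $\varphi(j,u)\in\{0,1\}$, $1\le j\le u$, be computable by a multitape Turing machine in time $O(u)$ from $j$ and $u$ in unary. There are a finite distribution, a designated type, positive integers $c_0,M'$, and a rational $\lambda\in(0,1]$ such that, with*

$$n_j=\lceil3\cdot2^{j-2}/\lambda\rceil,\qquad c_u=c_0+M'u(u+1)/2,$$

*one has $d(n_j,c_u)=\varphi(j,u)$ for all sufficiently large $u$ and all $j$ with $3\log u\le j\le u$.*

**Corollary 1** *There are a finite distribution and a designated type with the following property. For every $p\times s$ zero-one matrix $A$, of any size, there are $n^{(1)}<\dots<n^{(p)}$ and $c^{(1)}<\dots<c^{(s)}$ such that $d(n^{(a)},c^{(b)})=A_{ab}$ for all $a,b$.*

Monotonicity, unimodality and a uniform bound on the number of reversals each forbid some finite submatrix. Every property of this kind fails for this one distribution.

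**Corollary 2** *There are a finite distribution and a designated type for which deciding whether $d(n,c)=1$, given $n$ and $c$ in binary, is EXPTIME-complete. No multitape Turing machine decides it in time $O((nc)^{1/11})$.*

The lower bound rests on no unproved assumption. Recursion (1) takes time polynomial in $nc$, so for exact decisions only the degree of this polynomial can be improved.

**Theorem 4** *Let a finite distribution, a designated type and positive integers $c_0,M$ be given, and let*

$$\mathcal R=\{(n,c):\ c\in\{c_0,c_0+M,c_0+2M,\dots\},\ n\ge c\}.$$

*No algorithm distinguishes the following two cases, even if one of them is promised to hold.*

(i) *The type is accepted at every state of $\mathcal R$.*

(ii) *There are states $(n,c)$, $(n',c)$ and $(n,c')$ in $\mathcal R$, with $n'>n$ and $c'<c$, such that the type is rejected at the first and accepted at the other two.*

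In case (ii) the rule becomes stricter both as the deadline approaches and as the capacity increases. Any algorithmically checkable sufficient condition for monotonicity on such regions must therefore miss some monotone instances.

## 7 Concluding Remarks

The counterintuitive decisions found by Papastavrou et al. (1996) are the simplest cases of a general phenomenon. With one resource and a fixed finite distribution, the optimal policy can display every finite pattern and carry out any computation. Structural theorems that forbid patterns need assumptions on the distribution, and polynomial-time methods for general distributions and binary horizons must give up exact optimality.

Several questions are not settled here. Theorem 4 concerns one type on one region, and leaves open whether monotonicity of the entire policy is decidable. The constructions do not cover equal rewards or exactly proportional rewards. It would also be of interest to know how few types suffice for universality.

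## Appendix: Proofs

### A.1 Proof of Lemma 1

Substitution in (1) gives

$$D_{n+1}(c)=E\min\big\{D_n(c),\;D_n(c-W)+[c\text{ even and }W\text{ odd}]\big\},\tag{6}$$

with $D_n=+\infty$ at negative capacities. Hence $D_n\ge0$ and $D_n(0)=0$. Also $D_0(c)\ge\frac12$ for $c\ge1$.

The following consequence of base-4 notation is used repeatedly.

(∗) A sum of at most three of the numbers $4^1,\dots,4^N$, with repetitions allowed, is less than $M$ and determines its terms.

In particular, different types have different weights.

(i) For $c\ge1$ we have $P(W=c)\le3q$. By induction, the minimum in (6) is at least $\frac12\rho^n$ when $W\ne c$. Thus $D_{n+1}(c)\ge\frac12\rho^{n+1}$.

(ii) Since $(1-2q)/\rho=1+\lambda$, the claim is that $D_n(c)\ge\frac12(1-2q)^n$. Call a type *useful* at $c$ if $c-w$ is zero or a node, and the indicator in (6) vanishes. By induction, the minimum in (6) is at least $\frac12(1-2q)^n$ for every other type. It suffices to show that the useful types have total probability at most $2q$.

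If $c$ is even, a useful type has even weight. Nodes are odd, so $w=c$. At most one arc type qualifies.

Let $c$ be odd. An exit type is useful only if $w=c$, which would make $c$ a node. Suppose that the arc $(i,j)$ of lag $\delta$ leads from $c$ to the node $(l,k)$. Then

$$c=1+4^l+4^i-4^j+(k+\delta)M.$$

If $l=j$, then $c$ is the node $(i,k+\delta)$. This is clear for repeated $i$. For single $i$ it holds because then $j$ is single and $k=\delta=0$. Hence $l\ne j$.

If another arc $(i',j')$ leads from $c$ to a node with label $l'$, then (∗) gives $\{l,i,j'\}=\{l',i',j\}$ as multisets. Since $j\notin\{l,i\}$, it follows that $j'=j$ and $i'\in\{l,i\}$. So at most two arc types are useful.

(iii) A node $x=(i,k)$ is odd, so

$$D_{n+1}(x)=D_n(x)-E\big(D_n(x)-D_n(x-W)\big)^+.$$

We have $P(W=x)=qf_x$. Exit types never lead from a node to a node, by parity. If the arc $(i',j)$ leads from $x$ to a node with label $l$, then (∗) gives $\{i,j\}=\{i',l\}$. Since $i'\ne j$, this forces $i'=i$ and $l=j$, so the move follows an edge.

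Keeping only the moves to zero and along edges, and dividing by $\rho^{n+1}$, gives $\Phi_x(U_n)$. Every other type that fits leads to a positive capacity that is not a node. The terms subtracted for those types are nonnegative, and by (ii) they vanish if $U_n(x)\le\frac12(1+\lambda)^n$.

(iv) The capacity of $z$ is 5, and only its own exit type fits. Hence $D_n(z)=\frac92\rho^n$. ∎

### A.2 Proof of Lemma 2

Put $\sigma=\lambda/8$ and $\eta_n(x)=H2^{h(x)}(1-\sigma)^{n-m}$. We show by induction on $n$ that

$$\frac1{1+\eta_n(x)}\le\frac{U_n(x)}{X_n(x)}\le1+\eta_n(x),$$

which implies the lemma. It holds at $n=m$, and it always holds at the nodes where $U=X$.

Take any other $x$, and write $\eta=\eta_n(x)$. Its successors have $\eta_n(y)\le\eta/2$. Let $J(\beta)$ be the value of $\Phi_x$ when $x$ has value $X_n(x)$ and each successor $y$ has value $\beta X_n(y)$. Then $J(1)=X_{n+1}(x)$.

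By (b), the contributions of $\Gamma_0$ to $J$ are affine on $0<\beta\le2$. The other contributions are non-decreasing. So on this interval $J$ has slope at least

$$\lambda\sum_{y\in\Gamma_0}X_n(y)\ge2\sigma J(1).$$

Take $\beta=(1+\eta)/(1+\eta/2)$, which lies in $(1,2)$. Monotonicity and homogeneity give

$$U_{n+1}(x)\le(1+\eta)J(1/\beta)\le\big(1+(1-\sigma)\eta\big)J(1)$$

and

$$U_{n+1}(x)\ge\frac{J(\beta)}{1+\eta}\ge\Big(1+\frac{2\sigma\eta}{2+\eta}\Big)\frac{J(1)}{1+\eta}\ge\frac{J(1)}{1+(1-\sigma)\eta}.$$

The last inequality holds because $2(1+(1-\sigma)\eta)\ge2+\eta$. ∎

### A.3 Proof of Lemma 3

Under the condition on the main successors, (3) becomes

$$\Phi_x(X_n)=X_n(x)+\lambda\big(S_n(x)-X_n(x)-e_n^+\big),$$

where the term $e_n^+$ is absent in case (i). An affine function $S$ of slope $a$ satisfies $\lambda(S_n-S_{n-\tau})=a$. This proves (i).

In case (ii), subtract this identity for $S(x')$. What remains to be shown is

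$$e_{n+1}-e_n=\lambda(\Delta_n-e_n-e_n^+).$$

If $\Delta$ has slope $a$, both sides equal $a/2$ on the upper branch and $a$ on the lower branch. ∎

### A.4 Proof of Theorem 1

Depth-first evaluation of (1) has depth $n$ and uses rationals of polynomial length. So the problem is in PSPACE.

For hardness we use the quantified subset sum problem, which is PSPACE-complete (Travers 2006). Its input consists of nonnegative integers $b_1,\dots,b_p,s$ in binary and quantifiers $\mathsf Q_i\in\{\exists,\forall\}$. The question is whether

$$\mathsf Q_p\xi_p\in\{0,1\}\ \cdots\ \mathsf Q_1\xi_1\in\{0,1\}:\quad\sum_{i=1}^p\xi_ib_i=s.$$

*Step 1: a circuit with shifts.* Put $b_0=1+\sum_{i=1}^pb_i$. For an integer *position* $\pi$, let

$$v_0(\pi)=[\pi\ge b_0]-[\pi-1\ge b_0].$$

Let $v_i(\pi)$ be the maximum of $v_{i-1}(\pi)$ and $v_{i-1}(\pi-b_i)$ if $\mathsf Q_i=\exists$, and their minimum otherwise. The sentence is true exactly when $v_p(b_0+s)=1$.

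Allow each input of a wire to have a nonnegative *shift*, so that a wire at position $\pi$ reads that input at $\pi$ minus the shift. Layer 0 has the wires 0 and 1, and a *test wire* with value $[\pi\ge b_0]$. Maxima and minima are expressions. Hence a circuit of bounded width and depth $L=O(p+1)$ has a rectified wire $g^*$ in layer $L$ with value $\psi(2v_p-1)$. The shifts along any path total at most $b_0$.

*Step 2: the instance.* Form a diagram with only single labels, consisting of $z$ and the nodes of this circuit. Each node in layer 0 has one edge, to $z$. Its exit rate is $7/3$, except that the minus nodes of the wire 1 and of the test wire have exit rate $5/2$.

Now refine the distribution of this diagram. Split the exit type of each minus node of the test wire into two types: one with probability $7q/3$ and shift 0, and one with probability $q/6$ and shift $b_0$. The type of a main edge receives the shift of the corresponding input. All other types have shift 0.

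With $Q=b_0+s+1$, replace each weight $w$ by $Qw$ plus the shift, and leave the rewards unchanged. Let $V'$ be the value function of the refined distribution. Then

$$V'_n(c')\le V_n(c)\qquad\text{whenever }c'<Q(c+1),\tag{7}$$

because objects that fit into $c'$ have original weights totaling at most $c$.

Let $\mathcal G$ consist of the pairs $(x,\pi)$ such that $x$ is a node, $0\le\pi<Q$, and the shifts along every path of edges from $x$ total at most $\pi$. Edges of $\mathcal G$ follow those of the diagram and subtract the shift from $\pi$. Exit rates are inherited, except that a minus node of the test wire has rate $7/3$ when $\pi<b_0$. Define

$$U'_n(x,\pi)=\rho^{-n}\big(x-\tfrac12-V'_n(Qx+\pi)\big).$$

At $(x,\pi)\in\mathcal G$, the type of an edge leads to the corresponding pair in $\mathcal G$. A type with original weight $x$ fits exactly when its shift is at most $\pi$. It leaves a capacity below $Q$, into which nothing fits. Any other type that fits has an original weight $w$ for which $x-w\ge1$ is not a node. By (7), accepting it yields at most $r+V_n(x-w)$.

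The argument for Lemma 1(iii) therefore applies to $U'$ on $\mathcal G$. Moreover, $U'_n\ge\frac12$ by (7) and Lemma 1(i), and $U'_n(z,\pi)=\alpha$.

*Step 3: a constant solution.* Put $X(z,\pi)=\alpha$. At a pair in layer 0 with exit rate $f$, put $X=\alpha/(f-2)$. This equals $3\alpha$ or $2\alpha$ and is a fixed point of (3). The wires in layer 0 then carry $0$, $1$ and $[\pi\ge b_0]$.

Extend $X$ by Lemma 3, choosing each branch by the sign of $\Delta$. Each new value is a sum of four values from the preceding layer, or the mean of two such sums. Thus

$$2\alpha4^\ell\le X\le3\alpha4^\ell\qquad\text{in layer }\ell.$$

This gives the conditions of Lemma 3. It also gives condition (b) of Lemma 2, with $\Gamma_0$ the set of main successors, or the single successor in layer 0. At position $b_0+s$, the wire $g^*$ carries $\frac12$ if the sentence is true and $-1$ if it is false.

*Step 4: convergence.* In layer 0,

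$$U'_{n+1}\le(1-\lambda(f-2))U'_n+\lambda\alpha,$$

so $U'_n\le M$ there. By (4), $U'_n\le4^\ell M$ in layer $\ell$.

Put $H=4^LM$, and take the least $m$ with $(1+\lambda)^m\ge2H$. From time $m$ on, $U'$ obeys the recursion with equality, and Lemma 2 applies. As $h\le2L+1$ and $X\le H$,

$$|U'_n-X|\le H^22^{2L+1}(1-\lambda/8)^{n-m}.$$

This is less than $\alpha/4$ for an explicit $n=O((L+N)/\lambda)$, which is polynomial in $p$.

Take the capacity $Qx+b_0+s$, where $x=(g^*,+,1)$, and the type of the cross edge leaving $x$. This type is accepted exactly when $U'_n$ is at least as large at the plus node as at the minus node. That happens exactly when the sentence is true. The instance can be written down in polynomial time. ∎

### A.5 Proof of Theorem 2

*Step 1: a periodic circuit.* One step of the program is represented by a block of $P\ge3$ layers, repeated indefinitely. Layer $jP$ has only linear wires: the registers, the constants 0 and 1, and a *clock*. Layer $jP+1$ has copies of these, and three rectified wires

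$$g'=\psi(\text{clock}-t),\qquad g''=\psi(\text{clock}-t-1),\qquad g^*=\psi(2a-1),$$

where $t$ and $a$ are the threshold and the answer.

The next layer forms $g'-g''$. The rest of the block computes $b=2-2(g'-g'')$ and then $F(y,b)$. The clock is copied through every layer by a linear wire. No other use is made of the clock, $g'$ or $g''$.

*Step 2: the diagram.* The nodes of layers $0,\dots,P-1$ supply the repeated labels, and layers $jP,\dots,jP+P-1$ form level $j$. The arcs for main edges that leave the first layer of a block have lag 1.

The single labels come first in the order. They are $z$ and four labels $z_1,\dots,z_4$, each of the four having exit rate 2 and an arc to $z$. Every label of layer 0 receives arcs of lag 0 to $z_1,z_2,z_3$, and one further connection:

- an arc of lag 0 to $z_4$, if it is a plus node of the clock;
- an arc of lag 0 to $z$, if it is a plus node of a wire with initial value 1;
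- exit rate 1, otherwise.

In (3), exit rate 1 acts as an edge to a point of value 0, and it will be counted as a main edge. These connections operate only at level 0, where the arcs of lag 1 give no edges. So every circuit node has exactly four main edges.

The designated type is that of the cross edge leaving $(g^*,+,1)$. Let $c_0$ be the capacity of this node at level 0.

*Step 3: the source of the clock.* By Lemma 1,

$$U_{\nu+1}(z_i)\le U_\nu(z_i)+\lambda\min\{U_\nu(z_i),\alpha\}.$$

Hence $U_\nu(z_i)\le M(\nu+1)$, and by Lemma 1(iii) equality holds in the display from a computable time on. Since $U_\nu\ge\frac12$, the value then reaches $\alpha$ within a computable number of steps. So there are a computable time $\nu_0$ and computable rationals $\gamma_i$ with

$$U_\nu(z_i)=\alpha(\lambda\nu+\gamma_i)\qquad\text{for }\nu\ge\nu_0.$$

Put $\gamma=1+\sum_i|\gamma_i|$.

A node in layer $\ell$ has $U_0\le(\ell+1)M$. By (4) and induction on $\nu$,

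$$U_\nu(x)\le4^{\ell+1}M(\nu+1)\qquad\text{for }x\text{ in layer }\ell.\tag{8}$$

*Step 4: the constants.* Fix $k$ and $n$ as in the theorem, and put

$$L=kP+1,\qquad H=4^{L+1}M(n+1),\qquad m=n-\lceil K(k+\log n)\rceil.$$

Choose $K$, depending only on the program, so large that

$$H^22^{2L+2}(1-\lambda/8)^{n-m}<\alpha/4.\tag{9}$$

This is possible because $L+\log H=O(k+\log n)$.

Condition (5) with $t=0$ gives $m\ge(\kappa-K-1)(k+\log n)$. Thus a sufficiently large $\kappa$, computable from the program, ensures that

$$m\ge\nu_0,\qquad(1+\lambda)^m\ge2H,\qquad\lambda m\ge5(\gamma+4L+4),\tag{10}$$

and that

$$|\lambda n-t_j|>\lambda(n-m)+\gamma+L+2\qquad\text{for }j\le k.\tag{11}$$

*Step 5: an affine solution.* Put $X_\nu(z)=\alpha$ and $X_\nu(z_i)=\alpha(\lambda\nu+\gamma_i)$. Extend $X$ through layers $0,\dots,L$ by Lemma 3. For $g'$ and $g''$ in layer $jP+1$, use the upper branch if $b_j=1$ and the lower branch if $b_j=0$. For all other rectified wires, choose the branch by the sign of $\Delta$, which is constant, as the following induction shows.

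In layer 0 the registers and the constants carry their initial values. Each layer delays the clock by $\tau$, so in layer $\ell$ it carries $\lambda\nu+\gamma_4-\ell-1$.

Suppose that the registers in layer $jP$ carry $y^j$. The arguments of $g'$ and $g''$ differ by 1, and both wires use the same branch, hence the same delay. So $g'-g''$ carries the constant $\frac12$ if $b_j=1$ and the constant 1 if $b_j=0$. The wire $b$ therefore carries $b_j$. All wires of the block other than the clock, $g'$ and $g''$ carry constants, and the registers in layer $(j+1)P$ carry $y^{j+1}$.

In particular, $g^*$ in layer $L$ carries $\psi(2a_k-1)$.

It remains to verify the conditions of Lemma 3 for $m\le\nu\le n$. For $g'$ and $g''$, the quantity $e_\nu$ is a positive multiple of $\lambda\nu-t_j+\zeta$, for a constant $\zeta$ with $|\zeta|\le\gamma+L+2$. By (11) it has the sign of $\lambda n-t_j$, as required.

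Next, every node in layer $\ell$ has

$$X_\nu(x)=4^\ell\alpha(A\lambda\nu+B),\qquad3\le A\le4,\quad|B|\le\gamma+4(\ell+1).\tag{12}$$

To see this, write $S_\nu(x)=4^\ell\alpha(A'\lambda\nu+B')$. Then $3\le A'\le4$ and $|B'|\le\gamma+4\ell$. This is direct for $\ell=0$, and follows by averaging over the four main successors for $\ell>0$.

In case (i) of Lemma 3, and on the lower branch, $(A,B)=(A',B'-A')$. On the upper branch, if $(A'',B'')$ are the coefficients of $S(x')$, then

$$A=\frac{A'+A''}2,\qquad B=\frac{B'+B''}2-\frac{A'+3A''}4.$$

This proves (12).

By (10) and (12),

$$2.8\le\frac{X_\nu(x)}{4^\ell\alpha\lambda\nu}\le4.2\qquad\text{for }m\le\nu\le n.$$

The successors of a node in layer 0 have values at most $1.2\,\alpha\lambda\nu$, with sum at least $2.8\,\alpha\lambda\nu$. Hence, in every layer, $X_\nu(x)$ is at least twice the value at each main successor, and $S_\nu(x)\ge X_{\nu+1}(x)/4$ for $\nu<n$. The conditions of Lemma 3 and condition (b) of Lemma 2 follow.

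*Step 6: the decision.* By (8), (10) and Lemma 1(iii), $U_{\nu+1}(x)=\Phi_x(U_\nu)$ in layers $0,\dots,L$ for $m\le\nu<n$. On this interval $U=X$ at $z,z_1,\dots,z_4$. Lemma 1(i), (8) and the bounds on $X$ give $1/H\le U_m/X_m\le H$ and $X_n\le H$. Also $h\le2L+2$.

Lemma 2 and (9) now give $|U_n-X_n|<\alpha/4$ in layer $L$. Across the designated cross edge, the difference of $X_n$ is $\alpha/2$ if $a_k=1$ and $-\alpha$ if $a_k=0$. The difference of $U_n$ has the same strict sign. By (2), $d(n,c_0+kM)=a_k$. ∎

### A.6 Proof of Theorem 3

We first show that programs simulate machines with a finite control and finitely many binary stacks. Following Siegelmann and Sontag (1995), encode a stack with bits $\beta_1,\beta_2,\dots$, read from the top, by

$$s=\sum_i(2\beta_i+1)4^{-i}\in[0,1).$$

Let $\operatorname{sat}(v)=v^+-(v-1)^+$. The indicator that the stack is nonempty is $\operatorname{sat}(4s)$, and its top bit is $\operatorname{sat}(4s-2)$. Pushing $\beta$ gives $(s+2\beta+1)/4$. Popping gives $4s-2\operatorname{sat}(4s-2)-1$.

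Keep one indicator register for each control state. Boolean functions are expressions, through $1-\beta$ and $(\beta+\beta'-1)^+$. Let $v_o\le1$ be the results of the possible operations on a stack, and let $\chi_o$ indicate the one selected, whose result is nonnegative. The new stack is

$$\sum_o(v_o+\chi_o-1)^+.$$

Clearing a stack and copying another stack may be included among these one-step operations. A multitape Turing machine is simulated with constant slowdown, using two stacks per tape.

Now let the threshold start at 1 and double at every step. With reading $\lambda n_j$ and $j\ge3$, the bits $b_k$ consist of $j$ ones followed by zeros. The machine counts the ones on a stack.

In parallel, it works in stages $u=1,2,\dots$, keeping $u$ in unary. Stage $u$ lasts exactly $Cu$ steps, timed by popping a copy of $u$ once every $C$ steps. At the start of each stage, the machine for $\varphi$ is restarted on copies of the current count and of $u$. At the end of the stage its result, if any, is written to the answer register.

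Choose the constant $C$ large enough that this computation finishes in time whenever the count lies between 1 and $u$. For large $u$ and $j\le u$, all the ones have been read before stage $u$. Hence $a_k=\varphi(j,u)$ at $k=Cu(u+1)/2$.

The reading $\lambda n_j$ is at distance at least $2^{j-2}-1$ from zero and from every threshold. If $3\log u\le j\le u$, this distance is at least $u^3/4-1$, whereas $k+\log n_j=O(u^2)$. So (5) holds for large $u$. Apply Theorem 2 and put $M'=CM$. ∎

### A.7 Proof of Corollary 1

If $j$ has $m$ binary digits, let $\varphi(j,u)$ be its digit in position $1+(u\bmod m)$ from the left. This is computable in time $O(u)$, by converting $j$ to binary and cycling through its digits. Take the distribution given by Theorem 3.

Given $A$, choose $m$ large. Let $j_a$ have the following binary expansion: a one, then $a$ written with $m-1-s$ digits, then row $a$ of $A$. These numbers increase with $a$.

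Put $u_b=m2^m+m-s+b-1$ for $b=1,\dots,s$. For large $m$ we have $3\log u_b\le2^{m-1}\le j_a\le u_b$. Therefore

$$d(n_{j_a},c_{u_b})=\varphi(j_a,u_b)=A_{ab}.\qquad∎$$

### A.8 Proof of Corollary 2

Recursion (1) can be tabulated exactly in time polynomial in $n$ and $c$. So the problem is in EXPTIME.

By padding, $\mathrm{DTIME}(2^{|x|})$ contains an EXPTIME-complete language. By the time hierarchy theorem (Hennie and Stearns 1966), it also contains a language outside $\mathrm{DTIME}(2^{|x|/2})$. Their disjoint union $\mathcal L$ has both properties.

Put $\varphi(j,u)=[x\in\mathcal L]$, where $1x$ is the binary expansion of $u$. This is computable in time $O(u)$. Apply Theorem 3, and take $j=\lceil3\log u\rceil$.

For all but finitely many $x$, we have $x\in\mathcal L$ exactly when $d(n_j,c_u)=1$. The binary numbers $n_j$ and $c_u$ are computable from $x$ in polynomial time, which proves hardness.

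Finally, $n_jc_u=O(u^5)$. An algorithm running in time $O((nc)^{1/11})$ would decide $\mathcal L$ in time $O(u^{1/2})=O(2^{|x|/2})$, a contradiction. ∎

### A.9 Proof of Theorem 4

Given a Turing machine, construct a program that simulates it on the empty tape, as in A.6. A register $\chi$ changes permanently from 0 to 1 when the machine halts. The threshold and the answer start at 0 and 1, and are updated by

$$t\leftarrow2t+\chi,\qquad a\leftarrow b.$$

Apply Theorem 2. Compute an integer $\kappa'\ge2$ such that $n\ge\kappa'(k+1)$ implies $\lambda n\ge\kappa(k+\log n)$.

Multiply all weights and rewards, and also $c_0$ and $M$, by $\kappa'$. This leaves the decisions at corresponding capacities unchanged. Every state $(n,c_0+kM)$ of $\mathcal R$ now has $n\ge\kappa'(k+1)$.

If the machine never halts, all thresholds are 0 and all answers are 1. Condition (5) holds throughout $\mathcal R$, and case (i) follows.

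If it halts, there is a $k_0$ with $t_k=0$ for $k\le k_0$ and $t_{k_0+i}=2^i-1$ for $i\ge0$. For large $j$, put

$$k=k_0+j+1,\qquad n=\lceil3\cdot2^{j-2}/\lambda\rceil,\qquad n'=\lceil3\cdot2^{j-1}/\lambda\rceil,$$

and put $c=c_0+kM$ and $c'=c-M$.

Both readings are at distance at least $2^{j-2}-2$ from every threshold, including zero. So (5) holds, and the three states lie in $\mathcal R$. Since

$$t_{k-2}<\lambda n<t_{k-1}<\lambda n',$$

we obtain $d(n,c)=0$ and $d(n',c)=d(n,c')=1$. This is case (ii).

An algorithm that distinguished the two cases would decide the halting problem. ∎

## References

[1] A. Arlotto, Y.-T. Kuo, and X. Xie. Reoptimization in the Dynamic and Stochastic Knapsack Problem: From Near-Optimality to Distributional Equivalence. arXiv:2611.37827, 2026.

[2] A. Arlotto and X. Xie. Logarithmic Regret in the Dynamic and Stochastic Knapsack Problem with Equal Rewards. *Stochastic Systems*, 10(2), 2020.

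[3] N. Balaji, S. Kiefer, P. Novotný, G.A. Pérez, and M. Shirmohammadi. On the Complexity of Value Iteration. *Proceedings of ICALP*, 2019. arXiv:1807.04920.

[4] S. Brumelle and D. Walczak. Dynamic Airline Revenue Management with Multiple Semi-Markov Demand. *Operations Research*, 51:137–148, 2003.

[5] B.C. Dean, M.X. Goemans, and J. Vondrák. Approximating the Stochastic Knapsack Problem: The Benefit of Adaptivity. *Proceedings of FOCS*, 2004.

[6] B.C. Dean, M.X. Goemans, and J. Vondrák. Adaptivity and Approximation for Stochastic Packing Problems. *Proceedings of SODA*, 2005.

[7] P.C. Gilmore and R.E. Gomory. The Theory and Computation of Knapsack Functions. *Operations Research*, 14:1045–1074, 1966.

[8] V. Gurvich and M. Vyalyi. Computational Hardness of Multidimensional Subtraction Games. arXiv:2001.03962, 2020.

[9] F.C. Hennie and R.E. Stearns. Two-Tape Simulation of Multitape Turing Machines. *Journal of the ACM*, 13:533–546, 1966.

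[10] A.J. Kleywegt and J.D. Papastavrou. The Dynamic and Stochastic Knapsack Problem with Random Sized Items. *Operations Research*, 49:26–41, 2001.

[11] U. Larsson and J. Wästlund. From Heaps of Matches to the Limits of Computability. *Electronic Journal of Combinatorics*, 20(3), 2013.

[12] T.C. Lee and M. Hersh. A Model for Dynamic Airline Seat Inventory Control with Multiple Seat Bookings. *Transportation Science*, 27:252–265, 1993.

[13] G.Y. Lin, Y. Lu, and D.D. Yao. The Stochastic Knapsack Revisited: Switch-Over Policies and Dynamic Pricing. *Operations Research*, 56:945–957, 2008.

[14] G.S. Lueker. Average-Case Analysis of Off-Line and On-Line Knapsack Problems. *Journal of Algorithms*, 29:277–305, 1998.

[15] C. Papadimitriou, T. Pollner, A. Saberi, and D. Wajc. Online Stochastic Max-Weight Bipartite Matching: Beyond Prophet Inequalities. arXiv:2102.10261, 2021.

[16] J.D. Papastavrou, S. Rajagopalan, and A.J. Kleywegt. The Dynamic and Stochastic Knapsack Problem with Deadlines. *Management Science*, 42:1706–1718, 1996.

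[17] H.T. Siegelmann and E.D. Sontag. On the Computational Power of Neural Nets. *Journal of Computer and System Sciences*, 50:132–150, 1995.

[18] Y. Teng and Z. Yang. Computational Hardness of Online Stochastic Matching. arXiv:2611.23157, 2026.

[19] S. Travers. The Complexity of Membership Problems for Circuits over Sets of Integers. *Theoretical Computer Science*, 369:211–229, 2006.

[20] A. Vera and S. Banerjee. The Bayesian Prophet: A Low-Regret Framework for Online Decision Making. *Management Science*, 67:1368–1391, 2021.
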